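# Kalman Filtering with Poisson Sensing: The Expected Covariance at Low Coherence and a Closed Form for Homogeneous Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected covariance of a Kalman filter with randomized sensing is usually bounded rather than computed, and the standard bounds separate when the samples are accurate. We determine this covariance for Poisson sampling in the limit of low coherence, in which every error pattern is spread over many samples. At bounded signal-to-noise ratio, it is given by coupled forward and backward Riccati equations, with a relative error that vanishes with the coherence, uniformly in the dimension and the horizon. For a stationary, spatially homogeneous field, the resulting steady-state variance has the closed form

$$
\Pi^*=\inf_{\theta>0}\ \frac n\theta\exp\Big(\frac{\theta(\sigma^2+\Delta(\theta))}{n}-1\Big)-\sigma^2 .
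$$

Here $n$ is the sampling rate, $\sigma^2$ is the noise variance, and $\Delta(\theta)$ is the Kalman–Bucy variance at sensing intensity $\theta$. If the covariance is also separable and exponential in time, the relative error is bounded by a power of the spatial coherence at every rate and noise level, including zero noise. It follows that the modified Riccati bound can overestimate the error by a factor tending to $4/e$. For every stationary field with $\sigma^2\ge1/2$, the same formula certifies the expected averaged clarity, with no assumption of coherence or homogeneity.

## 1 Introduction

When measurement times and locations are random, the Kalman covariance is itself random, and its mean satisfies no closed equation [1,2]. A designer nevertheless has to answer a quantitative question: *What error will the filter attain at a given sampling rate and sensor accuracy?*

Wang, Agrawal and Panagou [3] approach this question for Gaussian fields by replacing the random information matrix with its mean. They obtain an explicit variance $\Delta(\theta)$ that depends on the sensors only through $\theta=n/\sigma^2$. They justify this replacement in the limit of frequent, individually uninformative samples, and use it as a surrogate at finite rates. It cannot describe accurate sensors, since it predicts zero error at any fixed rate as $\sigma\to0$. The modified Riccati equation [2,4] remains a valid upper bound in that regime, but it need not be tight.

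This paper identifies the correction. At low coherence, a sample acts as averaged information whose noise is increased by the *smoothing* variance at its location. The causal error is therefore governed by a two-point boundary problem. An information identity then evaluates the terminal value of that problem for homogeneous fields, without solving it.

All results concern Poisson sampling. The contributions are the following.

- For any Gaussian field with continuous covariance, we approximate the whole expected covariance in the Loewner order. The error depends only on the signal-to-noise ratio and the coherence. At bounded signal-to-noise ratio, it vanishes when either tends to zero (Theorem 3).
- For stationary fields, we derive a variational formula for the steady state, which reduces to $\Pi^*$ under homogeneity. It bounds the innovation entropy of every stationary field and, when $\sigma^2\ge1/2$, its clarity (Theorem 7 and Corollary 8).
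- For homogeneous separable fields with exponential temporal kernel, we prove that the filter variance $\Pi$ satisfies $\mathbb E|\Pi-\Pi^*|\le C_0\chi^{c_0}\Pi^*$ for all $n>0$ and $\sigma\ge0$. The constants are absolute, and $\chi$ is an explicit spatial coherence (Theorem 12). This yields exact asymptotic constants for noiseless sensing (Corollary 13).

## 2 Literature Review

Sinopoli et al. [1] and Gupta et al. [2] bounded the expected covariance under packet loss and random sensor selection. Al Ahdab et al. [4] gave the corresponding upper bound for Poisson arrivals, and Choe and Han [5] obtained two-sided bounds using an information-form surrogate. The averaged Riccati equation also appears as a scheduling relaxation in Le Ny et al. [6]. These works bound the error but do not locate it between the bounds.

The closest exact results come from random matrix theory. Vakili and Hassibi [7] studied Riccati recursions with large measurement matrices having independent entries. For isotropic models, they described the limiting spectrum through an implicit equation for its Stieltjes transform. Hachem et al. [8] obtained deterministic approximations of the mutual information of large Gaussian band channels. Point measurements of a field do not have this independent-entry structure.

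The fixed-point equation used below is familiar from static regression. It appears as an approximation to Gaussian process learning curves in Sollich [9] and Malzahn and Opper [10]. Related equations are justified in [11,12] under concentration assumptions on the features. Our hypothesis is instead a fourth-moment inequality, and the effective noise may vary with time and location. To the best of our knowledge, the resulting horizon-independent estimate, the closed form for the causal error, and its validity down to zero noise are new.

The proofs use the leave-one-out resolvent method, interpolation in the manner of Guerra [13] and Korada and Macris [14], Duncan's information identity [15], and Kac's moment argument.

## 3 Problem Formulation

Let $D$ be a compact metric space with a Borel probability measure $\pi$. Let $f(t,p)$, $p\in D$, be a centered Gaussian field with continuous covariance. Samples are taken at the points of an independent Poisson process $\xi$ on $Z=[0,T]\times D$, with intensity

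$$
\nu=\nu_T=n\,dt\otimes\pi .
$$

A sample at $z$ equals $f(z)$ plus independent Gaussian noise of variance $\sigma^2$. For example, $N$ sensors with Poisson clocks of mean period $t_s$ give $n=N/t_s$. We assume $\sigma>0$ unless stated otherwise.

Let $\mathcal H$ be a separable Hilbert space of centered, jointly Gaussian variables, with covariance as inner product. It contains the field and any state variables of interest. For a finite measure $\mu$ on $Z$, define

$$
G[\mu]=\int f(z)\otimes f(z)\,\mu(dz),\qquad R[\mu]=(I+G[\mu])^{-1}.
$$

For an operator $M$, write $M(u,u')=\langle u,Mu'\rangle$. A point $z$ in either slot stands for $f(z)$, and $M_z=M(z,z)$.

The posterior covariance given the samples is $C=R[\xi/\sigma^2]$. Thus the filter variance is $\Pi_T(p)=C_{(T,p)}$. The averaged Kalman–Bucy model of [3] corresponds to $R[\theta\,dt\otimes\pi]$.

Put $V_w=\sigma^2+C_w$. Adding a sample at $w$ changes $C$ into

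$$
C^{+w}(u,u')=C(u,u')-\frac{C(u,w)C(w,u')}{V_w},
\qquad\text{so that}\qquad C^{+w}(u,w)=\frac{\sigma^2C(u,w)}{V_w}. \tag{1}
$$

Since $RGR\preceq R$, we also have

$$
\int R[\mu](u,w)^2\,\mu(dw)\le R[\mu](u,u). \tag{2}
$$

We use three standard facts about Poisson processes [16, Chs. 4, 18, 19]. They are the Mecke formula, the Poincaré inequality and the perturbation formula:

$$
\begin{aligned}
\mathbb E\sum_{w\in\xi}g(w,\xi)&=\mathbb E\int g(w,\xi+\delta_w)\,d\nu,\\
\operatorname{Var}g(\xi)&\le\mathbb E\int\big(g(\xi+\delta_w)-g(\xi)\big)^2d\nu,\\
\frac d{d\tau}\mathbb Eg(\xi^\tau)&=\mathbb E\int\big(g(\xi^\tau+\delta_w)-g(\xi^\tau)\big)\,d\nu .
\end{aligned}
$$

Here $\xi^\tau$ has intensity $\tau\nu$. All our functionals grow at most linearly in the number of points, so these formulas apply.

Two parameters control the analysis. The *signal-to-noise ratio* is $\rho=\max_Z\operatorname{Var}f(z)/\sigma^2$. With $u(w)=\langle u,f(w)\rangle$, the *coherence* at level $\kappa>0$ is

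$$
\eta(\kappa)=\sup_{u\ne0}\frac{\int u(w)^4\,d\nu}{\big(\|u\|^2/\kappa+\int u(w)^2\,d\nu\big)^2}. \tag{3}
$$

It is nondecreasing in $\kappa$. A pattern spread evenly over a region containing $j$ samples on average has quotient at most $1/j$.

## 4 Expected Covariance and Its Analytical Characterization

### 4.1 Deterministic Equivalent of the Expected Covariance

For positive operators or functions, let $\operatorname{dist}(M,M')$ be the least $\varepsilon$ with $e^{-\varepsilon}M'\preceq M\preceq e^\varepsilon M'$. For $\kappa\ge0$ and $0\prec M,M'\preceq I$,

$$
\begin{aligned}
\operatorname{dist}\big(R[\kappa\nu+\nu/a],R[\kappa\nu+\nu/a']\big)&\le\operatorname{dist}(a,a'),\\
\operatorname{dist}\big(\sigma^2+M_\bullet,\ \sigma^2+M'_\bullet\big)&\le\frac\rho{1+\rho}\operatorname{dist}(M,M').
\end{aligned} \tag{4}
$$

The first inequality holds because inversion reverses order. The second holds because $x\mapsto\log(\sigma^2+e^x)$ has slope at most $\rho/(1+\rho)$ where $e^x\le\rho\sigma^2$.

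**Lemma 1 [Effective Noise].** *For each $\kappa\ge0$, there is a unique continuous function $a^\kappa\ge\sigma^2$ such that*

$$
a^\kappa(z)=\sigma^2+R[\kappa\nu+\nu/a^\kappa]_z. \tag{5}
$$

*It is nonincreasing in $\kappa$ and in $\nu$. Among measurable functions with bounded logarithm, it minimizes*

$$
\Phi^\kappa(a)=\log\det\big(I+G[\kappa\nu+\nu/a]\big)+\int\Big(\log\frac a{\sigma^2}+\frac{\sigma^2}a-1\Big)d\nu ,
$$

*and $\Phi^\kappa$ is convex in $\log a$.*

**Proof.** See Appendix A.1.

The parameter $\kappa$ adds an auxiliary averaged observation. Define

$$
C^\kappa=R[\kappa\nu+\xi/\sigma^2],\qquad b(\kappa)=\max_Z R[\kappa\nu]_z,\qquad v=\sup_Z\frac{\operatorname{sd}(C_z)}{\sigma^2},
$$

where sd denotes standard deviation.

**Lemma 2 [Fluctuations].** *For all $u\in\mathcal H$, $z\in Z$ and $\kappa>0$,*

$$
\sigma^2\,\mathbb E\int\frac{C(u,w)^2}{V_w^2}\,d\nu\le\mathbb EC(u,u), \tag{6}
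$$

$$
\operatorname{sd}(C^\kappa_z)\le\frac{b(\kappa)\sqrt{\eta(\kappa)}}{\kappa\sigma^2}, \tag{7}
$$

$$
v\le\min\big\{\rho^{3/2},\ \rho(2+\rho)\,\eta(\sigma^{-2})^{1/6}\big\}. \tag{8}
$$

**Proof.** See Appendix A.2.

**Theorem 3 [Expected Covariance].** *Let $S=R[\nu/a^0]$. Then*

$$
e^{-(1+\rho)v}S\preceq\mathbb EC\preceq e^{(1+\rho)v}S, \tag{9}
$$

*where $v$ satisfies (8). Moreover, for every $z\in Z$,*

$$
\mathbb E\big|\log(V_z/a^0(z))\big|\le(1+\rho)v. \tag{10}
$$

**Proof.** Set $\bar a(w)=\mathbb EV_w$ and $\bar S=R[\nu/\bar a]$. The resolvent identity gives $C-\bar S=\bar S(G[\nu/\bar a]-G[\xi/\sigma^2])C$. By the Mecke formula and (1),

$$
\mathbb EC(u,u)-\bar S(u,u)=\int\frac{\bar S(u,w)}{\bar a(w)}\,
\mathbb E\Big[\big(V_w-\bar a(w)\big)\frac{C(u,w)}{V_w}\Big]d\nu .
$$

Apply Cauchy–Schwarz to the expectation and then to the integral. The absolute value is at most

$$
v\Big(\int\frac{\sigma^2\bar S(u,w)^2}{\bar a(w)^2}d\nu\Big)^{1/2}
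\Big(\sigma^2\mathbb E\int\frac{C(u,w)^2}{V_w^2}d\nu\Big)^{1/2}
\le v\sqrt{\bar S(u,u)\,\mathbb EC(u,u)},
$$

where we used $\bar a\ge\sigma^2$, (2) and (6). Since $|\log(x/y)|\le|x-y|/\sqrt{xy}$, this proves $\operatorname{dist}(\mathbb EC,\bar S)\le v$.

Let $\varepsilon=\operatorname{dist}(\mathbb EC,S)$. By (4), it is finite and

$$
\varepsilon\le v+\operatorname{dist}(\bar a,a^0)\le v+\frac\rho{1+\rho}\,\varepsilon .
$$

This gives (9), and also $\operatorname{dist}(\bar a,a^0)\le\rho v$. Finally, $\mathbb E|\log(V_z/\bar a(z))|\le\mathbb E|V_z-\bar a(z)|/\sigma^2\le v$, which gives (10). ∎

**Corollary 4 [Forward–Backward Riccati Equations].** *Let $f(t,p)=h(p)^\top x(t)$, where $h$ is continuous, $\dot x=Ax+w$, the white noise $w$ has intensity $Q$, and $x(0)$ has covariance $\Sigma_0\succ0$. The system*

$$
\begin{aligned}
\dot P&=AP+PA^\top+Q-P\bar GP,&P(0)&=\Sigma_0,\\
-\dot Y&=YA+A^\top Y-YQY+\bar G,&Y(T)&=0,\\
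\bar G&=n\int\frac{hh^\top}{\sigma^2+h^\top(P^{-1}+Y)^{-1}h}\,d\pi
\end{aligned} \tag{11}
$$

*has a unique solution with $P\succ0$ and $Y\succeq0$. The Kalman covariance $\Sigma(T)$ satisfies $\operatorname{dist}(\mathbb E\Sigma(T),P(T))\le(1+\rho)v$.*

**Proof.** For information rate $\bar G(t)$, the two-filter formula [17] gives the smoothing covariance $(P^{-1}+Y)^{-1}$. Hence (11) is (5) with $\kappa=0$. Restrict (9) to linear combinations of the components of $x(T)$. ∎

**Remark 5.** Replacing the denominator in (11) by $\sigma^2$ gives the equation of [3]. Setting $Y=0$ in it gives the bound of [2,4].

For an example of low coherence, suppose $\int(h^\top x)^4d\pi\le c_4(\int(h^\top x)^2d\pi)^2$ for all $x$. Let $\lambda_{\max}$ bound the eigenvalues of the covariance of $f(t,\cdot)$ on $L^2(\pi)$, for all $t$. Then $\int u(t,p)^2d\pi\le\lambda_{\max}\|u\|^2$, so $\eta(\sigma^{-2})\le c_4\lambda_{\max}/\sigma^2$. At bounded $\rho$ and $c_4$, equation (11) therefore becomes exact as the variance spreads over many modes, whatever $A$, $Q$ and $T$ are.

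### 4.2 Closed-Form Steady-State Solution

Let $X^\kappa_T(p)=a^\kappa(T,p)-\sigma^2$, computed on the window $[0,T]$. Let $F^\kappa(T)$ be the minimum of $\Phi^\kappa$ on that window.

**Lemma 6 [Information Identities].** *For $\kappa\ge0$ and continuous $\alpha:D\to(0,\infty)$,*

$$
\log\det(I+G[\nu_T/\alpha])=n\int_0^T\!\!\int\frac{R[\nu_t/\alpha]_{(t,p)}}{\alpha(p)}\,d\pi\,dt, \tag{12}
$$

$$
F^\kappa(T)=n\int_0^T\!\!\int\Big[\log\Big(1+\frac{X_t^\kappa}{\sigma^2}\Big)+\kappa X_t^\kappa\Big]d\pi\,dt, \tag{13}
$$

$$
\mathbb E\log\det(I+G[\xi/\sigma^2])=n\int_0^T\!\!\int\mathbb E\log\Big(1+\frac{\Pi_t}{\sigma^2}\Big)d\pi\,dt\le F^0(T). \tag{14}
$$

**Proof.** See Appendix A.3.

From now on, $f$ is stationary in time. After the window is shifted to $[-T,0]$, the terminal variances $\Pi_T$, $X_T^\kappa$ and $R[\nu_T/\alpha]_{(T,\cdot)}$ decrease with $T$. Call their limits $\Pi$, $X^\kappa$ and $\Delta_\alpha$, and put $X=X^0$. Theorem 3 gives

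$$
\operatorname{dist}(\mathbb E\Pi,X)\le(1+\rho)\limsup_{T\to\infty}v. \tag{15}
$$

The spatially averaged Kalman–Bucy variance at intensity $\theta$ is $\Delta(\theta)=\int\Delta_{n/\theta}\,d\pi$, which does not depend on $n$. Define $\Pi^*$ by

$$
\log(\sigma^2+\Pi^*)=\inf_{\theta>0}\Big[\log\frac n\theta+\frac{\theta(\sigma^2+\Delta(\theta))}n-1\Big]. \tag{16}
$$

We call the field *homogeneous* if a transitive group of homeomorphisms of $D$ preserves both $\pi$ and the law of $f$.

**Theorem 7 [Closed Form].** *Let $f$ be stationary in time.*

*(a) We have*

$$
\int\log(\sigma^2+X)\,d\pi=\inf_\alpha\int\Big[\log\alpha+\frac{\sigma^2+\Delta_\alpha}\alpha-1\Big]d\pi , \tag{17}
$$

*where $\alpha$ ranges over positive continuous functions on $D$. If $f$ is homogeneous, then $X\equiv\Pi^*$.*

*(b) Without further assumptions,*

$$
\mathbb E\int\log(\sigma^2+\Pi)\,d\pi\le\int\log(\sigma^2+X)\,d\pi\le\log(\sigma^2+\Pi^*).
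$$

*(c) Fix $\kappa>0$, and let $b$ and $\eta$ be the upper limits of $b(\kappa)$ and $\eta(\kappa)$ as $T\to\infty$. Then*

$$
\mathbb E\int\Big|\log\frac{\sigma^2+\Pi}{\sigma^2+X}\Big|d\pi
\le2\kappa b+2\Big(1+\frac b{\sigma^2}\Big)\frac{b\sqrt\eta}{\kappa\sigma^4}. \tag{18}
$$

**Proof.** (a) By (13), $F^0(T)/(nT)+\log\sigma^2$ tends to the left side of (17). By (12), $\Phi^0(\alpha)/(nT)+\log\sigma^2$ tends to the integral on the right. This proves "$\le$".

For the reverse inequality, extend the minimizer $a^0$ on $[0,T]$ periodically in time. Set $\log\alpha(p)=T^{-1}\int_0^T\log a^0(t,p)\,dt$.

The function $\mu\mapsto\log\det(I+G[\mu])$ is increasing and subadditive, and the integrand in the second term of $\Phi^0$ is nonnegative. By stationarity, every time shift of the periodic extension therefore satisfies

$$
\Phi^0\le(L/T+2)F^0(T)
$$

on the window $[0,L]$. Convexity in $\log a$ gives the same bound for $\alpha$. Divide by $nL$, let $L\to\infty$, and then let $T\to\infty$.

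If $f$ is homogeneous, uniqueness in Lemma 1 makes $a^0$ independent of $p$. Then $X$ and the function $\alpha$ just constructed are constant, so (17) becomes (16).

(b) The first inequality follows from (13) and (14) as $T\to\infty$. The second follows by taking $\alpha$ constant in (17).

(c) Replace $f(z)$ by $R[\kappa\nu]^{1/2}f(z)$. This turns $C_z$ into $C_z^\kappa$, $a^0$ into $a^\kappa$, and $\rho$ into $b(\kappa)/\sigma^2$. Let $\Pi^\kappa$ be the steady-state terminal variance of $C^\kappa$. Equations (7) and (10) give

$$
\mathbb E\Big|\log\frac{\sigma^2+\Pi^\kappa(p)}{\sigma^2+X^\kappa(p)}\Big|
\le\Big(1+\frac b{\sigma^2}\Big)\frac{b\sqrt\eta}{\kappa\sigma^4}. \tag{19}
$$

Since $F^0\le F^\kappa$, identity (13) gives

$$
\int\log\frac{\sigma^2+X}{\sigma^2+X^\kappa}\,d\pi\le\kappa\int X^\kappa d\pi\le\kappa b. \tag{20}
$$

Let $W=\log((\sigma^2+\Pi)/(\sigma^2+X))$. Because $\Pi\ge\Pi^\kappa$ and $X\ge X^\kappa$, its negative part $W_-$ is at most the sum of the integrands on the left of (19) and (20). Part (b) says that $\mathbb E\int W\,d\pi\le0$. Hence $\mathbb E\int|W|\,d\pi\le2\,\mathbb E\int W_-\,d\pi$, which proves (18). ∎

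Unlike (15), the bound (18) does not involve the prior variance. This will allow us to treat accurate sensors.

As in [3], the clarity of an estimate with variance $\Pi$ is $1/(1+\Pi)$.

**Corollary 8 [Clarity Guarantee].** *For every stationary field, every $n>0$ and every $\sigma^2\ge1/2$,*

$$
\mathbb E\int\frac{d\pi}{1+\Pi}\ge\frac1{1+\Pi^*}.
$$

**Proof.** In the variable $y=\log(\sigma^2+\Pi)$, clarity is $(1-\sigma^2+e^y)^{-1}$. This is decreasing, and it is convex because $e^y\ge\sigma^2\ge1-\sigma^2$. Apply Jensen's inequality and Theorem 7(b). ∎

## 5 Application to Spatiotemporal Estimation

### 5.1 Spatiotemporal Environment

Measure time in units of the temporal correlation length, and let the covariance be

$$
e^{-|t-t'|}k_S(p,p'),
$$

where $k_S$ is continuous and defines a nonzero operator on $L^2(\pi)$. Let $\lambda_k$ be its positive eigenvalues and $\phi_k$ its orthonormal eigenfunctions. The coefficients $x_k(t)=\int f(t,p)\phi_k(p)\,d\pi$ are independent Ornstein–Uhlenbeck processes.

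At intensity $\theta$, the Kalman–Bucy variance $\gamma_k$ of $x_k$ solves $2\lambda_k-2\gamma_k-\theta\gamma_k^2=0$. Put $\omega_k=\sqrt{1+2\theta\lambda_k}$. Then

$$
\gamma_k=\frac{2\lambda_k}{1+\omega_k},\qquad
\Delta(\theta)=\sum_k\gamma_k,\qquad
\Delta_s(\theta):=(\theta\Delta)'=\sum_k\frac{\lambda_k}{\omega_k}.
$$

The function $\Delta$ is the grid-independent expression of [3], and $\Delta_s$ is the averaged smoothing variance. Term by term,

$$
\Delta_s\le\Delta\le2\Delta_s,\qquad
\Delta,\ \Delta_s\text{ decrease},\qquad
\sqrt\theta\,\Delta,\ \sqrt\theta\,\Delta_s\text{ increase}. \tag{21}
$$

Differentiating (16) shows that its unique minimizer $\theta_*$ and its value satisfy

$$
\boxed{\ n=\theta_*(\sigma^2+\Delta_s),\qquad
\Pi^*=(\sigma^2+\Delta_s)\exp\Big(\frac{\Delta-\Delta_s}{\sigma^2+\Delta_s}\Big)-\sigma^2.\ } \tag{22}
$$

Here and below, an omitted argument is $\theta_*$. These formulas also make sense for $\sigma=0$. Write $a_*=\sigma^2+\Delta_s=n/\theta_*$. The exponent in (22) lies in $[0,1]$, so

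$$
\Delta\le\Pi^*\le e\Delta_s. \tag{23}
$$

### 5.2 Steady-State Error at Every Noise Level

In this subsection and the next, the field is homogeneous, so the law of $\Pi=\Pi(p)$ does not depend on $p$. Define the *spatial coherence*

$$
\chi(\theta)=\frac1{\Delta(\theta)}\sup\Big\{\int g^4d\pi:\ g=\sum_kg_k\phi_k,\ \ \sum_k\frac{g_k^2}{\sqrt{\gamma_k}}\le1\Big\}. \tag{24}
$$

It depends only on the steady-state Kalman–Bucy covariance.

**Lemma 9 [Coherence].** *Let $\theta>0$, $\kappa=\theta/n$ and $T\ge1$. For all $z\in Z$,*

$$
\Delta_s(\theta)\le R[\kappa\nu]_z\le(1+e^{-T})\Delta(\theta),\qquad
\eta(\kappa)\le(1+e^{-T})\,\kappa\Delta(\theta)\chi(\theta).
$$

**Proof.** See Appendix A.4.

Let $\theta_G$ solve $\theta_G(\sigma^2+\Delta(\theta_G))=n$. Then $\Delta_G=\Delta(\theta_G)$ is the modified Riccati bound of [2,4]. By (21), $\Delta(\theta_*/4)\le4\Delta_s$, and hence $\theta_G\ge\theta_*/4$. Together with the choice $\theta=\theta_G$ in (16), this gives

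$$
\Pi^*\le\Delta_G\le4\Delta_s. \tag{25}
$$

**Lemma 10 [Moments].** *We have $\mathbb E\Pi\le\Delta_G$, $\ \mathbb E\Pi^2\le3\Delta_G^2$ and $\ \mathbb E\Pi^{-1}\le1/\Delta(n/\sigma^2)$.*

**Proof.** See Appendix A.5.

**Lemma 11 [Added Noise].** *Let $\varepsilon>0$. Let $\Pi_1$ be the steady-state variance obtained from the same sample points with noise variance $\sigma_1^2=\sigma^2+\varepsilon a_*$. Then*

$$
\mathbb E\Big|\log\frac{\sigma_1^2+\Pi_1}{\sigma^2+\Pi}\Big|\le8\sqrt\varepsilon .
$$

**Proof.** See Appendix A.6.

**Theorem 12 [Steady-State Error].** *There are absolute constants $C_0,c_0>0$ with the following property. For every homogeneous field as in Section 5.1, every $n>0$ and every $\sigma\ge0$,*

$$
\mathbb E|\Pi-\Pi^*|\le C_0\,\chi(\theta_*)^{c_0}\,\Pi^*.
$$

*One may take $c_0=1/132$.*

**Proof.** The symbol $\lesssim$ hides absolute constants. First let $\sigma>0$. Lemma 10, (23) and (25) give $\mathbb E|\Pi-\Pi^*|\le5\Pi^*$. We may therefore assume that $\beta:=\chi^{1/66}\le1/2$.

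*Step 1: logarithmic error.* Let $\varepsilon=\chi^{1/11}$, and let $\Pi_1^*$ be the closed form at noise variance $\sigma_1^2=\sigma^2+\varepsilon a_*$. Apply (18) at this noise level, with $\kappa=\varepsilon/a_*$. Lemma 9, (21) and the monotonicity of $\eta(\cdot)$ give

$$
b\le\Delta(\varepsilon\theta_*)\le\frac{2a_*}{\sqrt\varepsilon},\qquad
\eta\le\frac{\Delta\chi}{a_*}\le2\chi .
$$

Since $\sigma_1^2\ge\varepsilon a_*$, we obtain

$$
\mathbb E\Big|\log\frac{\sigma_1^2+\Pi_1}{\sigma_1^2+\Pi_1^*}\Big|
\le4\sqrt\varepsilon+12\sqrt{2\chi}\,\varepsilon^{-5}.
$$

Using $\theta_*$ in (16) at noise level $\sigma_1$ shows that

$$
0\le\log\frac{\sigma_1^2+\Pi_1^*}{\sigma^2+\Pi^*}\le\varepsilon .
$$

Combine these two bounds with Lemma 11. The ratio $U=(\sigma^2+\Pi)/(\sigma^2+\Pi^*)$ then satisfies $\mathbb E|\log U|\lesssim\chi^{1/22}$.

*Step 2: the case $\Delta_s\ge\beta a_*$.* Lemma 10 and (25) give $\mathbb EU^2\lesssim1$. Also, $|U-1|\le(1+U)\min\{1,|\log U|\}$. By Cauchy–Schwarz, $\mathbb E|U-1|\lesssim\chi^{1/44}$. Using (23),

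$$
\mathbb E|\Pi-\Pi^*|\lesssim\chi^{1/44}a_*\le\frac{\chi^{1/44}}\beta\,\Pi^*=\chi^{1/132}\,\Pi^*.
$$

*Step 3: the case $\Delta_s<\beta a_*$.* Now $\Delta_s\le2\beta\sigma^2$. Put $x=\Delta(n/\sigma^2)$. By (21), (23) and (25),

$$
x\le\Pi^*\le\Delta_G\le x\sqrt{1+\Delta_G/\sigma^2}\le(1+4\beta)x.
$$

Lemma 10 gives

$$
\mathbb E\frac{(\Pi-x)^2}\Pi=\mathbb E\Pi-2x+x^2\,\mathbb E\Pi^{-1}\le4\beta x .
$$

By Cauchy–Schwarz, $\mathbb E|\Pi-x|\lesssim\sqrt\beta\,x$. The claim follows because $\sqrt\beta=\chi^{1/132}$.

*Step 4: zero noise.* As $\sigma\downarrow0$, the variance $\Pi$ decreases to its noiseless value, since the infima over $T$ and $\sigma$ commute. The quantities $\theta_*$, $\Pi^*$ and $\chi(\theta_*)$ are continuous in $\sigma$. Dominated convergence completes the proof. ∎

### 5.3 Fundamental Performance Limits

**Corollary 13 [Three Regimes].** *Consider homogeneous fields as in Section 5.1.*

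*(a) Noisy sensors. Fix any such field and $\theta=n/\sigma^2$. As $\sigma\to\infty$,*

$$
\mathbb E\Pi=\Delta(\theta)+\frac{\Delta(\theta)^2-\Delta_s(\theta)^2}{2\sigma^2}+O(\sigma^{-3}).
$$

*(b) Noiseless random projections. Let $\pi$ be uniform on $\{-1,1\}^m$, let $k_S(p,p')=p^\top p'/m$, and let $\sigma=0$. Put $r=n/m$ and $\omega=r+\sqrt{1+r^2}$. Uniformly in $n$,*

$$
\mathbb E\Pi=\big(1+O(m^{-c_0})\big)\,\frac1\omega\exp\Big(\frac{\omega-1}{\omega+1}\Big),
\qquad\text{whereas}\qquad\Delta_G=\frac2{2+r}.
$$

*In particular, $\Delta_G/\mathbb E\Pi\to4/e$ as $m,r\to\infty$.*

*(c) Noiseless point sensors. Let $\pi$ be uniform on the unit torus of dimension $d$, and let $\sigma=0$. Let $k_S$ be the periodic Matérn kernel of smoothness $d/2$, with Fourier coefficients $\lambda_k=c(k_0^2+|k|^2)^{-d}$ for $k\in\mathbb Z^d$, where $c,k_0>0$. If $v_d$ is the volume of the unit ball, then*

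$$
\mathbb E\Pi\sim\frac{e\,c\,v_d^2}2\,\frac{\log^2n}n\qquad(n\to\infty).
$$

**Proof.** (a) Equations (8) and (15) give $\mathbb E\Pi=\Pi^*+O(\sigma^{-3})$. From (22),

$$
\theta_*=\theta\Big(1-\frac{\Delta_s(\theta)}{\sigma^2}\Big)+O(\sigma^{-4}),\qquad
\Pi^*=\Delta(\theta_*)+\frac{(\Delta(\theta)-\Delta_s(\theta))^2}{2\sigma^2}+O(\sigma^{-4}).
$$

Expand $\Delta(\theta_*)$ using $\theta\Delta'(\theta)=\Delta_s(\theta)-\Delta(\theta)$.

(b) There are $m$ eigenvalues, each equal to $1/m$. Linear combinations of independent signs satisfy $\int g^4d\pi\le3(\int g^2d\pi)^2$, so $\chi\le3/m$. The equation for $\theta_*$ becomes $\omega_k^2=1+2r\omega_k$, and the equation for $\theta_G$ becomes $\omega_k=1+r$. Apply (22) and Theorem 12.

(c) Splitting the sums at $\theta\lambda_k=1$ gives, as $\theta\to\infty$,

$$
\Delta(\theta)\sim2\Delta_s(\theta)\sim v_d\sqrt{\frac c{2\theta}}\,\log\theta .
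$$

Since $\gamma_k\le\sqrt{2\lambda_k/\theta}$, the constraint in (24) implies $\|g\|^2_{H^{d/4}}=O(\theta^{-1/4})$. The Sobolev embedding $H^{d/4}\subset L^4$ then gives $\chi(\theta)=O(1/\log\theta)$, so Theorem 12 yields $\mathbb E\Pi\sim\Pi^*$. Finally, $n=\theta_*\Delta_s$ implies $\log\theta_*\sim2\log n$, and $\Pi^*\sim e\Delta_s=e\theta_*\Delta_s^2/n$. ∎

**Remark 14.** Part (a) shows that the averaged Riccati solution underestimates the error, and gives the exact leading correction. For $d=1$, part (c) is the periodic version of the Matérn-$\tfrac12$ model in [3].

The coherence factor in Theorem 12 cannot be dispensed with. For a single location and $\sigma=0$, the age of the last sample is exponential, so $\mathbb E\Pi=2/(2+n)$, while $\Pi^*\sim e/(2n)$. We do not claim exactness for the planar Matérn-$\tfrac12$ kernel with accurate sensors. The exponent $c_0$ has not been optimized.

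### 5.4 Number of Sensors

Formula (22) gives an explicit design rule. By (16),

$$
\frac d{dn}\log(\sigma^2+\Pi^*)=-\frac{\theta_*(\Delta-\Delta_s)}{n^2}<0 .
$$

Let $q<1$ be a target clarity whose variance $1/q-1$ is below the averaged prior variance. Solve the scalar equation $\Pi^*=1/q-1$ for $\theta_*$, using the second formula in (22), and take

$$
N=\big\lceil t_s\,\theta_*\big(\sigma^2+\Delta_s(\theta_*)\big)\big\rceil .
$$

If $\sigma^2\ge1/2$, Corollary 8 certifies this design for every spatial kernel. For homogeneous fields at any noise level, Theorem 12 shows that it meets the target variance up to a factor $1+C_0\chi^{c_0}$. Any smaller Poisson network has mean variance at least $1-C_0\chi^{c_0}$ times the target. In each statement, $\chi$ is evaluated for the network in question.

The term $t_s\theta_*\sigma^2$ is the sensor count that the model of [3] assigns to intensity $\theta_*$. The additional term $t_s\theta_*\Delta_s$ remains even for perfect sensors.

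## 6 Conclusions

Under Poisson sensing with low coherence and bounded signal-to-noise ratio, the expected Kalman covariance is described by a forward–backward Riccati system. For stationary homogeneous fields, its steady-state terminal variance is an explicit transform of the Kalman–Bucy variance. For separable fields that are also exponential in time, this transform is asymptotically exact at low coherence, uniformly in the sampling rate and noise level. Synchronous batches of fixed size, and the exact error of coherent fields observed by accurate sensors, remain open.

## A Proofs

### A.1 Proof of Lemma 1

By (4), the right side of (5) is a contraction on the continuous functions $a\ge\sigma^2$, which form a complete space under dist. The map is nondecreasing in $a$ and nonincreasing in $\kappa$ and $\nu$. Iteration gives existence, uniqueness and monotonicity.

Put $y=\log a$ and $\mu=(\kappa+e^{-y})\nu$. The Fredholm expansion is

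$$
\det(I+G[\mu])=\sum_{j\ge0}\frac1{j!}\int\det\big[\langle f(z_i),f(z_l)\rangle\big]_{i,l\le j}\,d\mu^{\otimes j}.
$$

This is a nonnegative mixture of exponentials of linear functions of $y$, so its logarithm is convex. The remaining term of $\Phi^\kappa$ is also convex in $y$. The derivative of $\Phi^\kappa$ in a direction $g$ is

$$
\int g(z)\Big(1-\frac{\sigma^2+R[\mu]_z}{a(z)}\Big)d\nu ,
$$

which vanishes at $a^\kappa$. ∎

### A.2 Proof of Lemma 2

Apply (2) with $\mu=\xi/\sigma^2$ and take expectations. The Mecke formula and (1) give (6).

For $u=C^\kappa f(z)$, we have $\|u\|^2+\kappa\int u(w)^2d\nu\le C_z^\kappa\le b(\kappa)$. Thus, for every realization of $\xi$,

$$
\int C^\kappa(z,w)^4d\nu\le\frac{\eta(\kappa)b(\kappa)^2}{\kappa^2}.
$$

An added sample at $w$ changes $C_z^\kappa$ by at most $C^\kappa(z,w)^2/\sigma^2$. The Poincaré inequality gives (7).

Next, $C(z,w)^2\le\rho^2\sigma^4$. The Poincaré inequality and (6) give

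$$
\operatorname{Var}C_z\le\mathbb E\int\frac{C(z,w)^4}{V_w^2}d\nu\le\rho^3\sigma^4,
$$

so $v\le\rho^{3/2}$.

For the other bound in (8), we may assume $\eta:=\eta(\sigma^{-2})\le1$, since always $v\le\rho$. Take $\kappa=s/\sigma^2$ with $0<s\le1$. Convexity of the inverse gives $0\preceq C-C^\kappa\preceq\kappa\,CG[\nu]C$. Using (6) and $V_w\le(1+\rho)\sigma^2$,

$$
\mathbb E(C_z-C_z^\kappa)^2\le\rho\sigma^2\kappa\,\mathbb E\int C(z,w)^2d\nu\le s\rho^2(1+\rho)^2\sigma^4 .
$$

Together with (7), this gives $v\le\rho\sqrt\eta/s+\rho(1+\rho)\sqrt s$. Choose $s=\eta^{1/3}$, or let $s\to0$ if $\eta=0$. ∎

### A.3 Proof of Lemma 6

Identity (12) follows by differentiating the log determinant in $T$.

For (13), let $a_t$ solve (5) for the intensity $\nu_t$, regarded as a measure on all of $[0,T]\times D$. The contraction is uniform and depends continuously on $t$, so $a_t(z)$ is jointly continuous. Put $\psi(a)=\log(a/\sigma^2)+\kappa(a-\sigma^2)$.

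For measures $\mu\le\mu'$, concavity of the log determinant gives

$$
\int R[\mu']_z\,d(\mu'-\mu)\le\log\frac{\det(I+G[\mu'])}{\det(I+G[\mu])}\le\int R[\mu]_z\,d(\mu'-\mu).
$$

Let $t<t'$. Use $a_{t'}$ as a competitor for $F^\kappa(t)$, and $a_t$ as a competitor for $F^\kappa(t')$. The last display and (5) give

$$
\int_{(t,t']\times D}\psi(a_{t'})\,d\nu\le F^\kappa(t')-F^\kappa(t)\le\int_{(t,t']\times D}\psi(a_t)\,d\nu .
$$

Summing over a partition and refining it proves (13).

For the equality in (14), add the samples in time order. A sample at $(t,p)$ increases the log determinant by $\log(1+\Pi_{t-}(p)/\sigma^2)$. Now apply the Mecke formula.

For the inequality, define

$$
\mu_\tau=(1-\tau)\frac\nu{a^0}+\frac{\xi^\tau}{\sigma^2},\qquad g(\tau)=\mathbb E\log\det(I+G[\mu_\tau]).
$$

Use the perturbation formula, followed by $\log y\le y-1$ at $y=(\sigma^2+R[\mu_\tau]_w)/a^0(w)$:

$$
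g'(\tau)=\mathbb E\int\Big[\log\Big(1+\frac{R[\mu_\tau]_w}{\sigma^2}\Big)-\frac{R[\mu_\tau]_w}{a^0(w)}\Big]d\nu
\le\int\Big[\log\frac{a^0}{\sigma^2}+\frac{\sigma^2}{a^0}-1\Big]d\nu .
$$

Integration over $[0,1]$ gives $g(1)\le\Phi^0(a^0)=F^0(T)$. ∎

### A.4 Proof of Lemma 9

The operator $G[\kappa\nu]$ decouples the modes. Let $r_k(t)$ be the smoothing variance of $x_k(t)$ on $[0,T]$ at intensity $\theta$. Observation on the whole line gives variance $\lambda_k/\omega_k$, so $r_k(t)\ge\lambda_k/\omega_k$.

Every time in the window has at least $T/2$ of data on one side, and $x_k$ is reversible. In the scalar Riccati equation, the excess $y$ over $\gamma_k$ satisfies $\dot y=-2\omega_ky-\theta y^2$, with $0\le y(0)\le\lambda_k\le\omega_k\gamma_k$. Therefore

$$
r_k(t)\le(1+\omega_ke^{-\omega_kT})\gamma_k\le(1+e^{-T})\gamma_k .
$$

By homogeneity, $R[\kappa\nu]_{(t,p)}=\sum_kr_k(t)$. This proves the first claim.

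Now normalize $\|u\|^2+\kappa\int u(w)^2d\nu=1$, and write $u(t,p)=\sum_ku_k(t)\phi_k(p)$. Let $u^{(k)}$ be the projection of $u$ on the closed span of the process $x_k$. Put

$$
E_k=\|u^{(k)}\|^2+\theta\int_0^Tu_k^2\,dt,\qquad\text{so that}\qquad\sum_kE_k\le1 .
$$

Cauchy–Schwarz gives $u_k(t)^2\le r_k(t)E_k$, and hence $\int u_k^4\,dt\le(1+e^{-T})\gamma_kE_k^2/\theta$. By (24) and Minkowski's inequality,

$$
\Big(\iint u^4\,d\pi\,dt\Big)^{1/2}
\le\sqrt{\chi(\theta)\Delta(\theta)}\sum_k\frac{\|u_k^2\|_{L^2(dt)}}{\sqrt{\gamma_k}}
\le\Big(\frac{(1+e^{-T})\chi(\theta)\Delta(\theta)}\theta\Big)^{1/2}.
$$

Square this and multiply by $\kappa^2n=\kappa\theta$. ∎

### A.5 Proof of Lemma 10

Let $K(p,p')=\sum_k\gamma_k\phi_k(p)\phi_k(p')$, evaluated at $\theta_G$. By homogeneity, $K(p,p)=\Delta_G$. Extend $K$ and $k_S$ bilinearly to finitely supported signed measures.

We construct an estimator of $f(0,p)$ by moving backward in time. Start with $\mu_0=\delta_p$, and let $\dot\mu_s=-\mu_s$ between samples. On reaching a sample at $(-s,w)$, give it the weight

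$$
c=\frac{K(\mu_{s-},w)}{\sigma^2+\Delta_G},
$$

and set $\mu_s=\mu_{s-}-c\,\delta_w$. Given the sample points, the weighted sum of the samples in $[-T,0]$ has error variance $k_S(\mu_T,\mu_T)+M_T$, where

$$
M_T=2\int_0^Tk_S(\mu_s,\mu_s)\,ds+\sigma^2\sum_{s_i\le T}c_i^2 .
$$

This follows from the Ornstein–Uhlenbeck dynamics and the independence of the noises.

Let $L_s=K(\mu_s,\mu_s)$. It satisfies $\dot L=-2L$ between samples and drops by $(2\sigma^2+\Delta_G)c^2$ at a sample. Thus $L_s\le\Delta_G$, and every jump of $M$ is at most $\Delta_G/2$. The drift of $L+M$, including the mean effect of its jumps, is

$$
\sum_k\mu_s(\phi_k)^2\big(2\lambda_k-2\gamma_k-\theta_G\gamma_k^2\big)=0 .
$$

So $L+M$ is a nonnegative local martingale, and hence a supermartingale. At every stopping time $s$, the conditional mean of $M_\infty-M_s$ is therefore at most $L_s\le\Delta_G$.

In particular, $M_\infty$ is finite. This forces $\liminf_Tk_S(\mu_T,\mu_T)=0$, so $\Pi\le M_\infty$. We have $\mathbb EM_\infty\le\Delta_G$, and

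$$
\mathbb EM_\infty^2=2\,\mathbb E\int(M_\infty-M_s)\,dM_s+\mathbb E\sum_s(M_s-M_{s-})^2\le3\Delta_G^2 .
$$

Finally, the function

$$
B\mapsto\frac1{\langle u,B^{-1}u\rangle}=\min\{\langle g,Bg\rangle:\langle g,u\rangle=1\}
$$

is concave. Apply Jensen's inequality with $B=I+G[\xi/\sigma^2]$ and $u=f(T,p)$, and let $T\to\infty$. This gives the bound on $\mathbb E\Pi^{-1}$. ∎

### A.6 Proof of Lemma 11

The logarithm is nonnegative. Let $\Gamma$ be the covariance matrix of the field at the sample points in $[0,T]$. By the equality in (14), the expectation to be bounded is

$$
\lim_{T\to\infty}\frac1{nT}\,\mathbb E\log\det\big(I+\varepsilon a_*(\Gamma+\sigma^2I)^{-1}\big).
$$

The $i$th diagonal entry of $(\Gamma+\sigma^2I)^{-1}$ is the reciprocal of the variance of sample $i$ given the other samples. Use Hadamard's inequality, the Mecke formula and $\log(1+x)\le\sqrt x$. The expression under the limit is at most

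$$
\sqrt\varepsilon\ \mathbb E\sqrt{a_*/V_z},
$$

where $z$ has law $\nu/(nT)$ and is independent of $\xi$. It suffices to show that

$$
\mathbb P(a_*/V_z\ge y)\le16/y\qquad(y\ge16), \tag{26}
$$

because integrating this tail gives $\mathbb E\sqrt{a_*/V_z}\le8$.

If $\sigma^2\ge a_*/2$, the event in (26) is empty. Otherwise $\Delta_s\ge a_*/2$. Put $\ell=y/4$, $\theta=\ell^2\theta_*$ and $\kappa=\theta/n$. Let $B=R[\kappa\nu]$ and $G=G[\kappa\nu]$.

The operator $G^{1/2}(B-C^\kappa)G^{1/2}$ lies between $0$ and $I$, and its rank is at most the number of samples. Taking its expected trace gives

$$
\mathbb E(B_z-C_z^\kappa)\le\frac n\theta=\frac{a_*}{\ell^2}.
$$

By Lemma 9 and (21), $B_z\ge\Delta_s/\ell\ge a_*/(2\ell)$. On the event in (26), $C_z^\kappa\le V_z\le a_*/(4\ell)$, so $B_z-C_z^\kappa\ge a_*/(4\ell)$. Markov's inequality bounds the probability of this event by $4/\ell=16/y$. ∎
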